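# Done One Step Early: Unpredictable Controller Synthesis for Co-Safe LTL under Common Partial Observation Is 3EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller is $K$-step unpredictable if an eavesdropper who knows it can never be sure, $K$ or more steps in advance, of the instant at which a co-safe LTL task is first completed. The synthesis algorithm of Chen, Yang, Mangharam and Yin (2022) is triply exponential in the task formula, although two exponentials suffice without the security requirement. We prove that the third exponential cannot be removed. In their setting, where controller and intruder share a partial observation and completion means a minimal good prefix, the problem is 3EXPTIME-complete. Hardness holds for every fixed $K$, on a fixed system, for formulas with a single next operator. For next-free formulas the problem is 2EXPTIME-complete. If the intruder sees everything the controller sees and possibly more, these two bounds become 4EXPTIME and 3EXPTIME. We also construct tasks of length $O(k)$ that can be completed in $K+3$ steps, but whose unpredictable completion takes at least $2^{2^{2^k}}$ steps in the worst case.

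**Keywords:** Unpredictability, Co-Safe Temporal Logic, Controller Synthesis, Lower Bounds.

## 1. Introduction

A robot that executes a temporal logic task may have to conceal when it will finish. Chen et al. (2022) formalized this requirement as $K$-step unpredictability and gave a sound and complete synthesis algorithm for co-safe LTL (scLTL). The algorithm translates the task into a deterministic automaton, which costs two exponentials. It then builds beliefs over the product with the system, which costs a third.

There is good reason to expect that one exponential can be saved. For finite-trace synthesis under partial observation, the same belief construction is triply exponential, but a projection-based construction is only doubly exponential (De Giacomo and Vardi, 2016). Several synthesis problems with knowledge or privacy requirements also stay within two exponentials.

*Our Contributions:* We show that no such saving is possible here, and we determine the exact complexity in four cases.

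| | next-free scLTL | scLTL |
|---|---|---|
| common observation | 2EXPTIME-complete | **3EXPTIME-complete** |
| intruder at least as informed as the controller | 3EXPTIME-complete | **4EXPTIME-complete** |

The upper right entry is the problem of Chen et al. All lower bounds hold for every fixed $K$ on a fixed system, and those in the right column use just one next operator. The formulas may mention propositions that label no state. We also show that, for a fixed system, fixed $K$ and common observation, the worst-case time needed to finish unpredictably is triply exponential in the length of the formula.

The cause is the word "first" in the security requirement. To confuse the intruder, it is enough that *some* path consistent with its observation finishes one step early. A path has finished when *every* continuation satisfies the task. We use this alternation of quantifiers to compare counters of exponential length with a formula of linear length.

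*Related Work:* Unpredictability adapts the pre-opacity of Yang and Yin (2020). Cui et al. (2025) extend its synthesis to general prediction-based properties of explicit automata. To our knowledge, the best lower bound in the formula has been the 2EXPTIME bound of ordinary synthesis. Single-agent synthesis from knowledge specifications (van der Meyden and Vardi, 1998) and synthesis with LTL secrets (Kupferman et al., 2024) are 2EXPTIME-complete.

The closest technical work is that of Kupferman and Vardi (2001). They showed that recognizing all good prefixes can require doubly exponential nondeterministic automata, while informative prefixes need only one exponential. This suggested our use of continuations as a universal quantifier.

Several other tools are borrowed. Nested counters go back to Stockmeyer (1974) and were used for quantified temporal logic by Sistla et al. (1987). Checking a computation through hidden choices goes back to Reif (1984), and our second game follows the pattern of Tabajara and Vardi (2020). Additional exponentials are known to arise from alternating knowledge operators (Bozzelli et al., 2024) and from a better informed opponent (Chatterjee and Doyen, 2014). Our upper bounds use the prediction vectors of Chen et al.

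## 2. Motivating Example

A robot can take one of two routes to a station labelled $e$, after which it enters a depot labelled $f$. The short route passes one shelf and the long route passes two. At each shelf the robot receives item $a$ or item $b$, and nobody observes which. The task is
$$\varphi=\Diamond f\ \vee\ \big(\Diamond a\wedge\Diamond(e\wedge\bigcirc p)\big)\ \vee\ \big(\Diamond b\wedge\Diamond(e\wedge\bigcirc\neg p)\big).$$
The value of $p$ just after the station can be read as a request for one of the items.

On the short route the robot holds a single item. Some request would go unanswered, so the task is completed only at the depot, and the intruder can predict this instant.

On the long route the robot may hold both items. In that case every request can be answered, and the task is already completed at the station. Otherwise it is completed at the depot. The intruder cannot distinguish these cases, so this route is unpredictable.

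Security therefore depends on whether *there is* a hidden history that answers *all* requests. In our reductions, the hidden history selects two counters, and the request names the bit at which they are compared.

## 3. Preliminary

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$EXPTIME is deterministic time $\exp_j(n^{O(1)})$. Hardness refers to polynomial-time reductions.

### 3.1 System Model

A system is a finite nondeterministic transition system $G=(X,x_0,U,\to,\mathcal{AP},L)$ with inputs $U$, transitions $\to\ \subseteq X\times U\times X$ and labelling $L:X\to2^{\mathcal{AP}}$. An input is *active* at a state if it has a transition there. Every state has an active input. Paths start at $x_0$ at time $0$, and the trace of a path is its sequence of labels.

### 3.2 Linear Temporal Logic Specifications

We use the standard syntax of scLTL, with both conjunction and disjunction:
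$$\varphi::=\mathit{true}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi .$$
As usual, $\Diamond\varphi=\mathit{true}\,\mathsf U\,\varphi$. The length $|\varphi|$ counts symbols, with each proposition counting as one. A formula is *next-free* if it contains no $\bigcirc$. The negation of a formula without $\mathsf U$ is understood to be pushed to the propositions.

A nonempty finite word $\pi$ is *good* if $\pi\rho\models\varphi$ for all $\rho\in(2^{\mathcal{AP}})^\omega$. It is *minimal good* if it is good and no proper prefix is good. The *completion time* of a path is the least $t$ such that $L(x_0)\cdots L(x_t)$ is good.

We also use the finite semantics $\pi\models_f\varphi$, in which $\bigcirc$ requires a next position and $\mathsf U$ requires a witness inside $\pi$. Two standard facts follow by induction on $\varphi$.

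- **(F1)** If $\pi\models_f\varphi$, then every finite or infinite extension of $\pi$ satisfies $\varphi$.
- **(F2)** If $\rho\models\varphi$, then $\pi\models_f\varphi$ for some prefix $\pi$ of $\rho$.

### 3.3 Controller

The controller observes states through a map $H_C$. States with the same observation have the same active inputs. A controller $C$ maps observation sequences to active inputs, so the closed-loop system is live. A path is *feasible* if it follows $C$. The *mission time* of $C$ is the supremum of the completion times of its infinite feasible paths.

## 4. The Synthesis Problem and Its Complexity

### 4.1 Intruder Model

The intruder knows $G$, $\varphi$ and $C$, and it observes states through a map $H_I$. Observation is *common* if $H_I=H_C$, which is the model of Chen et al. The intruder is *at least as informed* as the controller if $H_I(x)=H_I(x')$ implies $H_C(x)=H_C(x')$.

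### 4.2 Unpredictability and the Main Result

**Definition 1** (Chen et al., 2022). A controller is *$K$-step unpredictable* if the following holds for every feasible path $x_0\cdots x_t$ and every $m\ge K$. There is a feasible path $x'_0\cdots x'_{t+m}$ whose trace is not minimal good and which satisfies $H_I(x'_0\cdots x'_t)=H_I(x_0\cdots x_t)$.

**Problem 1.** Given $G,H_C,H_I,\varphi$ and $K$, decide whether some $K$-step unpredictable controller completes $\varphi$ on every infinite feasible path. Such a controller is called a *solution*.

**Theorem 1.**

1. Under common observation, Problem 1 is 3EXPTIME-complete. For next-free formulas it is 2EXPTIME-complete.
2. For intruders at least as informed as the controller, Problem 1 is 4EXPTIME-complete. For next-free formulas it is 3EXPTIME-complete.

The upper bounds hold with $K$ written in binary. For every $K\ge0$, each lower bound holds on one fixed system, where the formula may use additional propositions that label no state. The two lower bounds for general scLTL hold for formulas with exactly one occurrence of $\bigcirc$.

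By the time hierarchy theorem, no algorithm for the problem of Chen et al. runs in doubly exponential time. Section 5 develops the lower bounds and Section 6 the upper bounds. Proofs are in Appendix A.

## 5. Test Games

### 5.1 Tests

Fix disjoint finite sets of propositions $P_1,P_2,V,M$. The sets $P_1$ and $P_2$ belong to two players. The elements of $V$ are *visible marks*, and those of $M$ are *hidden marks*.

**Definition 2** (Test). A *test* is an scLTL formula $\theta$ over these propositions and over Boolean *parameters* $y=(y_1,y_2,\dots)$. A parameter is used like a proposition but has the same value at all positions. A word $w$ over $2^{P_1\cup P_2}$ *passes* $\theta$ if
$$\forall v\ \exists\eta\ \forall y:\quad w\cup v\cup\eta\ \text{ satisfies }\ \theta[y].$$
Here $v$ and $\eta$ are words over $2^V$ and $2^M$ of the same length as $w$, and union is taken letter by letter. Finite words are evaluated with $\models_f$.

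**Definition 3** (Test Game). In each round, Player 1 chooses a subset of $P_1$ and then Player 2 chooses a subset of $P_2$. Their union is the next letter. Player 1 wins if the resulting infinite word passes $\theta$.

**Proposition 1.** An infinite word passes a test if and only if one of its nonempty finite prefixes does.

### 5.2 From Test Games to Controllers

We construct a system that depends only on $P_1,P_2,V,M$ and $K$. Let $\mu$ be a new hidden mark, and let $P=P_1\cup P_2\cup V\cup M\cup\{\mu\}$. The states are:

- the initial state $x_0$, labelled $\{g\}$;
- a state $x_\sigma$ labelled $\sigma\cup\{\ell\}$ for every $\sigma\subseteq P$;
- waiting states $d_1,\dots,d_K$, labelled $\emptyset$;
- states $x_e$ and $x_f$, labelled $\{e\}$ and $\{f\}$.

At $x_0$, the input is a set $A\subseteq P_1$, and it leads to any $x_\sigma$ with $\sigma\cap P_1=A$. At $x_\sigma$, input $\mathsf{go}$ returns to $x_0$, while input $\mathsf{stop}$ enters the chain
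$$d_1\to\cdots\to d_K\to x_e\to x_f\to x_f\to\cdots .$$
Only $\mathsf{go}$ is active on this chain, which begins at $x_e$ if $K=0$. Set
$$H_C(x_\sigma)=\sigma\cap(P_1\cup P_2),\qquad H_I(x_\sigma)=\sigma\cap(P_1\cup P_2\cup V).$$
Every other state has its own observation symbol. Observation is common when $V=\emptyset$.

Next we translate tests into next-free formulas. The translation $\operatorname{tr}$ preserves $\mathit{true}$, literals over $P$, $\wedge$ and $\vee$. With a new proposition $p_i$ for each parameter $y_i$, put
$$\begin{aligned}
\operatorname{tr}(\bigcirc\psi)&=\ell\,\mathsf U\,\big(g\wedge(g\,\mathsf U\,(\ell\wedge\operatorname{tr}\psi))\big),\\
\operatorname{tr}(\psi\,\mathsf U\,\psi')&=\big(g\vee(\ell\wedge\operatorname{tr}\psi)\big)\,\mathsf U\,(\ell\wedge\operatorname{tr}\psi'),\\
\operatorname{tr}(y_i)&=\neg e\,\mathsf U\,\big(e\wedge(e\,\mathsf U\,(\neg e\wedge p_i))\big).
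\end{aligned}$$
The formula $\operatorname{tr}(\neg y_i)$ is the last one with $\neg p_i$ in place of $p_i$. The task is
$$\varphi_\theta=\Big(\Diamond e\wedge\big(g\,\mathsf U\,(\ell\wedge\mu\wedge\operatorname{tr}\theta)\big)\Big)\ \vee\ \Diamond f\ \vee\ \Diamond(e\wedge\bigcirc e).\tag{1}$$
If $\theta$ has no parameters, the last disjunct is omitted. Thus $|\varphi_\theta|=O(|\theta|)$, and $\varphi_\theta$ contains at most one $\bigcirc$.

Intuitively, the letter after $e$ supplies the parameters. The last disjunct disposes of continuations that repeat $e$ instead of supplying them.

**Proposition 2.** Problem 1 for this system and $\varphi_\theta$ has a solution if and only if Player 1 wins the game of $\theta$. Moreover, a solution plays $\mathsf{stop}$ only when the word over $2^{P_1\cup P_2}$ produced so far passes $\theta$.

### 5.3 Rulers

Fix $n\ge2$, and set
$$N_0=n,\qquad N_{j+1}=N_j2^{N_j}.$$
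Then $N_j\ge\exp_j(n)$. The *$j$-block* with index $i\ge0$ is the interval $[iN_j,(i+1)N_j)$. A ruler uses the proposition $s_0$ and, at each level $j\ge1$, the propositions $s_j,b_j,c_j$.

**Definition 4** (Correct Ruler). An infinite word is *$0$-correct* if $s_0$ holds exactly at the multiples of $N_0$. It is *$(j+1)$-correct* if it is $j$-correct and:

- $s_{j+1}$ holds exactly at the multiples of $N_{j+1}$;
- on the $j$-block with index $i$, the values of $b_{j+1}$ spell $i\bmod2^{N_j}$, least significant bit first;
- $c_{j+1}$ holds at a position exactly when $b_{j+1}$ holds at all earlier positions of the same $j$-block.

We use marks as position variables. A mark $z$ denotes the first position that carries it, and
$$@_z\psi=\neg z\,\mathsf U\,(z\wedge\psi)$$
evaluates $\psi$ there. A test *expresses* a relation $R(z,z')$ on a word if the following holds for every placement of $z,z'$ in which both occur. The relation is true exactly when the remaining hidden marks can be placed so that the test holds for all $y$.

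Expressible relations are closed under three operations.

- For conjunction, use $\theta\wedge\theta'$ after renaming the remaining marks apart.
- For disjunction, use $\theta\sqcup\theta'=(\xi\wedge\theta)\vee(\neg\xi\wedge\theta')$ with a new hidden mark $\xi$. This selects a disjunct before $y$ is quantified.
- For $\exists z\,\theta$, use $\Diamond z\wedge\theta$ and count $z$ among the remaining hidden marks.

Each operation adds only a constant to the total length and to the number of marks.

**Proposition 3.** The following tests have length $O(n)$, can be computed in time polynomial in $n$, and use a number of marks independent of $n$.

1. For $j\le2$, a test $\mathrm{Eq}_j$ that expresses $z\equiv z'\pmod{N_j}$ on $j$-correct words.
2. For $1\le j\le3$, a test $\mathrm{Neq}_j$ that expresses $z\not\equiv z'\pmod{N_j}$ on $j$-correct words.
3. For $j\le3$, a test $\mathrm{Err}_j$ that an infinite word passes exactly when it is not $j$-correct.
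4. For $j\le3$, parameter-free tests $\mathrm{Next}_j$ and $\overline{\mathrm{Next}}_j$ for $j$-correct words. They express that $z'$ does, respectively does not, lie in the $j$-block immediately after that of $z$.

The tests $\mathrm{Eq}_j$ for $j\le1$, and $\mathrm{Neq}_j$ and $\mathrm{Err}_j$ for $j\le2$, also have parameter-free versions of length $O(n^2)$.

Parameters thus give one more ruler level, and this level accounts for the additional exponential.

### 5.4 Simulating Alternating Machines

Fix a one-tape alternating Turing machine $\mathcal M$ that halts on all branches. Every nonhalting state is existential or universal and has two moves, indexed by $0$ and $1$. Halting configurations repeat forever. We say that $\mathcal M$ *fits in $N$ cells* on input $\gamma$ if its head, starting at cell $1$, stays in cells $1,\dots,N-2$ of a tape numbered $0,\dots,N-1$.

**Proposition 4.** Let $j\in\{1,2\}$. From a nonempty input $\gamma$ and a unary number $n\ge|\gamma|+2$, one can compute in polynomial time tests $\theta_A$ and $\theta_B$ with the following properties.

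1. The test $\theta_A$ has $V=\emptyset$. If $\mathcal M$ fits in $N_j$ cells on $\gamma$, then Player 1 wins its game exactly when $\mathcal M$ accepts $\gamma$.
2. If $\mathcal M$ fits in $N_{j+1}$ cells on $\gamma$, then Player 1 wins the game of $\theta_B$ exactly when $\mathcal M$ accepts $\gamma$.

For each test, the sets $P_1,P_2,V,M$ depend only on $\mathcal M$ and $j$. The tests are parameter-free for $j=1$ and have length $O(n)$ for $j=2$.

In the first game, Player 2 writes the computation and hidden marks expose any error. In the second, Player 1 writes it and must survive every comparison selected by the visible marks.

## 6. A Matching Synthesis Procedure

For next-free formulas, the quantification over continuations has no effect.

**Proposition 5.** If $\varphi$ is next-free, a nonempty finite word $\pi$ is good if and only if $\pi\models_f\varphi$.

This yields small automata for both the good words and their complement. Tracking the intruder's knowledge with such automata gives the following bounds.

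**Proposition 6.** Suppose that the good words and the non-good words are accepted by given nondeterministic finite automata (NFAs) with at most $S$ states. There is a number $D=2^{O(|X|S)}$ for which the following holds. Put $R=2^{K+1}D$ under common observation, and $R=(2^{K+1}+1)^D$ for an intruder at least as informed as the controller. Then Problem 1 can be decided in time polynomial in $|G|R^{|X|+1}$. If it has a solution, it has one with mission time at most $R$.

**Remark 1.** Suppose completion is redefined as the first time at which the trace satisfies $\models_f\varphi$. The same proof then gives the next-free upper bounds for all of scLTL. On our hard instances, this redefinition moves each completion time by at most one step.

## 7. Case Study: The Price of Unpredictability

Applying the construction to a binary counter shows that the controllers themselves can be triply exponential.

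**Theorem 2.** For every $K\ge0$ there are a fixed system with common observation and formulas $\varphi_1,\varphi_2,\dots$, where $\varphi_k$ has length $O(k)$ and one occurrence of $\bigcirc$, such that:

1. some controller completes $\varphi_k$ with mission time at most $K+3$;
2. Problem 1 has a solution for $\varphi_k$;
3. every solution has mission time at least $\exp_3(k)$, and every finite-state solution has at least $\exp_3(k)/|X|$ memory states.

Conversely, for every fixed system with common observation and every fixed $K$, each solvable task $\varphi$ has a solution with mission time at most $\exp_3(O(|\varphi|))$.

## 8. Conclusion

Under common observation, the three exponentials in the algorithm of Chen et al. are necessary in the worst case. One of them disappears for next-free tasks, or when completion is defined by the finite semantics. Allowing a better informed intruder adds exactly one exponential in each case. Any extension to arbitrary pairs of observation maps inherits the 4EXPTIME lower bound, but we give no upper bound for that extension.

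## Appendix A. Proof

### Proof of Proposition 1

If a prefix of $w$ passes, extend its hidden marks arbitrarily and apply (F1).

Conversely, suppose that no prefix passes. Call a finite word $v$ over $2^V$ *bad* if, on the prefix of $w$ of that length, no $\eta$ satisfies the test for all $y$. Bad words exist in every positive length, and by (F1) their nonempty prefixes are bad. König's lemma gives an infinite $v$ all of whose nonempty prefixes are bad.

If $w$ passed, some $\eta$ would work for this $v$ and all $y$. There are finitely many $y$, so by (F1) and (F2) a single finite prefix would work for all of them. This contradicts the choice of $v$. ∎

### Proof of Proposition 2

*Completion times.* A prefix without $e$ is not good, because the continuation $\emptyset^\omega$ falsifies (1). In particular, a path that never stops never completes the task.

Consider a path that stops after producing $\bar w=\sigma_0\cdots\sigma_r$. The letter $\sigma_i$ occurs at time $2i+1$, and $x_e$ is reached at time $T=2r+K+2$. Let $\pi$ be the trace up to time $T$. Let $\rho$ be a continuation with $e\notin\rho_0$, and define $y_i$ to be true when $p_i\in\rho_0$. For every subformula $\psi$ of $\theta$ and every $i\le r$,
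$$(\pi\rho,\,2i+1)\models\operatorname{tr}\psi\iff(\bar w,i)\models_f\psi[y].\tag{2}$$

This follows by induction on $\psi$. The translation of a parameter literal reads $\rho_0$. At times up to $2r+1$, the labels $g$ and $\ell$ alternate and never hold together. At time $2r+2$ neither holds. Hence $\operatorname{tr}(\bigcirc\psi)$ moves to the next letter of $\bar w$ if there is one, and $\operatorname{tr}(\psi\,\mathsf U\,\psi')$ ranges over exactly the remaining letters of $\bar w$. If $\theta$ has no parameters, (2) holds for every $\rho$.

We claim that $\pi$ is good if and only if
$$\mu\in\sigma_0\quad\text{and}\quad\bar w\models_f\theta[y]\ \text{ for all }y.\tag{3}$$
Assume (3). Every continuation covered by (2) satisfies the first disjunct of (1), and every other continuation satisfies the third. Conversely, given $y$, the continuation $\{p_i:y_i\text{ is true}\}\,\emptyset^\omega$ falsifies the second and third disjuncts. If $\pi$ is good, the first disjunct must hold, and (2) gives (3).

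At time $T+1$ the label $f$ occurs. So the completion time is $T$ if (3) holds, and $T+1$ otherwise.

*From a winning strategy to a solution.* Let $C$ follow the strategy and stop as soon as its observed word $w$ passes $\theta$. By Proposition 1, every infinite feasible path stops and therefore completes the task.

Take a feasible path ending at time $t$, and any $m\ge K$. Extend it to an infinite feasible path, which stops with some word $w$ and visible marks $v$. Choose $\eta$ such that $w\cup v\cup\eta\models_f\theta[y]$ for all $y$. Consider two paths producing this word, one with $\mu\in\sigma_0$ and one without. Both are feasible and have the same $H_I$-observation as the extended path. Their completion times are $T$ and $T+1$, and at least one of these differs from $t+m$. Thus $C$ is $K$-step unpredictable.

*From a solution to a winning strategy.* Every infinite feasible path of a solution stops. Suppose that it stops after a word $w$, of length $r+1$, that does not pass. Choose $v$ for which no $\eta$ works. The controller sees no marks, so there is a feasible path producing $w$ and $v$ and ending at time $2r+1$.

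Every feasible path with the same $H_I$-observation stops there and violates (3). All of them therefore complete the task exactly $K+2$ steps later, contrary to Definition 1.

Hence the solution stops only on passing words. Player 1 follows it until it stops and then plays arbitrarily. By Proposition 1, this strategy wins. ∎

### Proof of Proposition 3

*Order and blocks.* The formulas $\neg z'\,\mathsf U\,z$ and $\neg z'\,\mathsf U\,(z\wedge\neg z')$ express $z\le z'$ and $z<z'$. Define
$$Z=z'\vee\bigcirc\big(\neg s_j\,\mathsf U\,(\neg s_j\wedge z')\big),\qquad
W(\psi)=\neg z'\wedge\bigcirc\big((\neg s_j\wedge\neg z')\,\mathsf U\,(s_j\wedge\psi)\big).$$
At a position $i\le z'$, the formula $Z$ says that $(i,z']$ contains no $s_j$-position. The formula $W(\psi)$ says that it contains one, and that $\psi$ holds at the first one.

For $z\le z'$, the formulas $@_zZ$, $@_zW(Z)$ and $@_zW(W(\mathit{true}))$ therefore say that $(z,z']$ contains zero, one, and at least two block boundaries. Combined with the order formulas, they give $\mathrm{Next}_j$, $\overline{\mathrm{Next}}_j$ and a test $\mathrm{Same}_j$ for lying in the same $j$-block. These tests have constant length and no parameters.

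*Congruence at levels 0 and 1.* For a proposition $a$ and parameters $y=(y_1,\dots,y_n)$, let
$$\mathrm{Mat}(a,y)=(a\leftrightarrow y_1)\wedge\bigcirc\big((a\leftrightarrow y_2)\wedge\bigcirc(\cdots(a\leftrightarrow y_n)\cdots)\big).$$
This formula and its negation have length $O(n)$. In a $0$-correct word, the $n$ values of $s_0$ starting at $i$ determine $i\bmod n$ and are determined by it. So we can take
$$\mathrm{Eq}_0=@_z\neg\mathrm{Mat}(s_0,y)\ \vee\ @_{z'}\mathrm{Mat}(s_0,y).$$

With $n$ further parameters $y'$, define
$$\begin{aligned}
\mathrm{Adr}&=\mathrm{Mat}(s_0,y)\wedge\big(\neg s_0\,\mathsf U\,(s_0\wedge\mathrm{Mat}(b_1,y'))\big),\\
\overline{\mathrm{Adr}}&=\neg\mathrm{Mat}(s_0,y)\vee\big(\neg s_0\,\mathsf U\,(s_0\wedge\neg\mathrm{Mat}(b_1,y'))\big).
\end{aligned}$$
In a $1$-correct word these formulas are complementary. At each position $i$, exactly one pair $(y,y')$ satisfies $\mathrm{Adr}$, and we call it the *address* of $i$. It encodes $i\bmod n$ and $\lceil i/n\rceil\bmod2^n$. Two positions therefore have the same address exactly when they are congruent modulo $N_1$. Take
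$$\mathrm{Eq}_1=@_z\overline{\mathrm{Adr}}\ \vee\ @_{z'}\mathrm{Adr}.$$

For the parameter-free versions, compare the $n$ or $2n$ address bits one at a time. For $0\le i<n$, these bits are read by $\bigcirc^is_0$ and $\neg s_0\,\mathsf U\,(s_0\wedge\bigcirc^ib_1)$. Their complements are read by negating the last literal. The total length is $O(n^2)$.

*Congruence at level 2.* For $\lambda\in\{b_2,\neg b_2\}$, let $\chi_\lambda=\overline{\mathrm{Adr}}\vee\lambda$ and
$$\mathrm{Rd}(\lambda)=\neg s_1\,\mathsf U\,\big(s_1\wedge\chi_\lambda\wedge\bigcirc(\chi_\lambda\,\mathsf U\,s_1)\big).$$
At position $i$ of a $2$-correct word, this formula inspects the $1$-block with index $\lceil i/N_1\rceil$. It says that every position of that block with address $(y,y')$ satisfies $\lambda$. Define
$$\mathrm{Eq}_2=\mathrm{Eq}_1\wedge\bigvee_{\lambda\in\{b_2,\neg b_2\}}\big(@_z\mathrm{Rd}(\lambda)\wedge@_{z'}\mathrm{Rd}(\lambda)\big).$$

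If $(y,y')$ is not an address, the second conjunct holds trivially. Otherwise $(y,y')$ selects one position in each $1$-block, always at the same offset, and the conjunct says that the two selected values of $b_2$ agree. Every offset is selected by some address. Hence the second conjunct holds for all parameters exactly when
$$\lceil z/N_1\rceil\equiv\lceil z'/N_1\rceil\pmod{2^{N_1}}.$$
Together with $z\equiv z'\pmod{N_1}$, this is equivalent to $z\equiv z'\pmod{N_2}$.

*Non-congruence.* Two positions differ modulo $N_{j+1}$ exactly when their offsets in their $j$-blocks differ, or those blocks carry different values of $b_{j+1}$. Thus $\mathrm{Neq}_{j+1}$ is the $\sqcup$ of the two tests
$$\exists\hat z\,\big(\mathrm{Same}_j(\hat z,z')\wedge\hat z\ne z'\wedge\mathrm{Eq}_j(z,\hat z)\big),$$
$$\exists\hat z\,\exists\hat z'\,\big(\mathrm{Same}_j(z,\hat z)\wedge\mathrm{Same}_j(z',\hat z')\wedge\mathrm{Eq}_j(\hat z,\hat z')\wedge b_{j+1}(\hat z)\ne b_{j+1}(\hat z')\big).$$
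Here and below, a Boolean condition on letters at bounded offsets from marked positions is written as a constant-size disjunction of conjunctions of $@$-formulas.

*Errors.* Put $E_n=\neg s_0$ and $E_i=s_0\vee\bigcirc E_{i+1}$ for $1\le i<n$. Then
$$\mathrm{Err}_0=\neg s_0\vee\Diamond(s_0\wedge\bigcirc E_1)$$
detects exactly the failures of $0$-correctness.

Write $s,b,c$ for $s_{j+1},b_{j+1},c_{j+1}$. A $j$-correct word is $(j+1)$-correct exactly when the following conditions hold for all $i\ge0$.

- **(R1)** $s$ and $c$ hold at $0$, and $b$ is false on the first $j$-block.
- **(R2)** $c(i+1)\Leftrightarrow s_j(i+1)\vee(c(i)\wedge b(i))$, and $s(i+1)\Leftrightarrow s_j(i+1)\wedge c(i)\wedge b(i)$.
- **(R3)** $b(i+N_j)=b(i)\oplus c(i)$.

Indeed, the correct values satisfy these rules of binary incrementation, and the rules determine all values by induction on the position.

A violation of (R1) is detected by $\neg s\vee\neg c\vee b\vee\bigcirc(\neg s_j\,\mathsf U\,(\neg s_j\wedge b))$. A violation of (R2) is detected by $\Diamond$ applied to a condition on two consecutive letters. Since $\mathrm{Next}_j\wedge\mathrm{Eq}_j$ expresses $z'=z+N_j$, a violation of (R3) is detected by
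$$\exists z\,\exists z'\,\big(\mathrm{Next}_j\wedge\mathrm{Eq}_j\wedge b(z')\ne b(z)\oplus c(z)\big).$$

Let $\mathrm{Err}_{j+1}$ be the $\sqcup$ of $\mathrm{Err}_j$ and these three tests. A word that is not $j$-correct passes through $\mathrm{Err}_j$. A $j$-correct word passes exactly when one of (R1)–(R3) fails.

Only a bounded number of operations has been used. Moreover, $\mathrm{Neq}_{j+1}$ and $\mathrm{Err}_{j+1}$ involve only $\mathrm{Eq}_0,\dots,\mathrm{Eq}_j$. This gives the claims on lengths, marks and parameters. ∎

### Proof of Proposition 4

*Encoding.* Let $J=j$ for $\theta_A$ and $J=j+1$ for $\theta_B$. Put $N=N_J$ and $k=|\gamma|$. Besides a ruler up to level $J$, position $i$ carries two choice bits $\alpha(i),\beta(i)$ and a symbol $\kappa(i)$. The symbol is a tape symbol, possibly paired with a machine state, and it is encoded by a constant number of propositions. Let $\mathit{bl}$ say that it is blank, and let $\mathit{acc}$ say that it contains an accepting state.

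Each $J$-block represents a configuration. At the head position, $\alpha$ selects the move in an existential state and $\beta$ selects it in a universal state. Write $a(i)=(\kappa(i),\alpha(i),\beta(i))$. Let $F$ be the usual local rule giving the next content of a cell from that cell and its two neighbours, extended arbitrarily to ill-formed triples. Consider the conditions:

- **(T1)** $\kappa(0)\cdots\kappa(N)$ is the initial configuration followed by one blank.
- **(T2)** $\kappa(i+N+1)=F(a(i),a(i+1),a(i+2))$ for all $i\ge0$.

For any choice bits, these conditions determine a unique sequence $\kappa^*$. It lists the configurations of the branch selected by those bits. Triples that cross a block boundary cause no difficulty, because the head never visits the first or last cell. The value $\kappa^*(i)$ depends only on bits at earlier positions. Each player can therefore compute it and follow a strategy in the acceptance game of $\mathcal M$.

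Let $I$ be a formula of length $O(k)$, nested like $\mathrm{Mat}$, that checks $\kappa(0),\dots,\kappa(k)$. On $J$-correct words, (T1) and its negation are expressed by
$$\mathrm{Init}=I\wedge\bigcirc^{k+1}\big(\mathit{bl}\,\mathsf U\,(\mathit{bl}\wedge s_J)\big),\qquad
\overline{\mathrm{Init}}=\neg I\vee\bigcirc^{k+1}\big(\neg s_J\,\mathsf U\,\neg\mathit{bl}\big).$$
Let $\mathrm{Ok}$ and $\overline{\mathrm{Ok}}$ be constant-size tests for $\kappa(z'+1)=F(a(z),a(z+1),a(z+2))$ and its negation. For $j=1$, use the parameter-free tests of Proposition 3 throughout.

*The first game.* Player 1 controls $\alpha$, and Player 2 controls everything else. Define
$$\theta_A=\mathrm{Err}_J\ \sqcup\ \overline{\mathrm{Init}}\ \sqcup\ \exists z\,\exists z'\,(\mathrm{Next}_J\wedge\mathrm{Eq}_J\wedge\overline{\mathrm{Ok}})\ \sqcup\ \Diamond\mathit{acc}.$$
An infinite word passes exactly when it is not $J$-correct, or $\kappa\ne\kappa^*$, or $\kappa^*$ contains an accepting state.

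If $\mathcal M$ accepts, Player 1 chooses $\alpha$ so that $\kappa^*$ contains an accepting state, and wins. If $\mathcal M$ rejects, Player 2 writes the correct ruler and $\kappa^*$, and chooses $\beta$ so that the branch rejects. The resulting word does not pass.

*The second game.* Player 1 controls $\alpha$ and $\kappa$. Player 2 controls $\beta$ and the ruler. Let $V=\{z,z'\}$, with all marks inside $\mathrm{Err}_J$ renamed apart from these. Define
$$\theta_B=\mathrm{Err}_J\sqcup\Big(\mathrm{Init}\wedge\Diamond\mathit{acc}\wedge\big((\neg z\,\mathsf U\,\mathit{acc})\sqcup(\neg z'\,\mathsf U\,\mathit{acc})\sqcup\overline{\mathrm{Next}}_J\sqcup\mathrm{Neq}_J\sqcup\mathrm{Ok}\big)\Big).$$
Every word that is not $J$-correct passes.

For a $J$-correct word to pass, it must satisfy (T1) and have a first accepting position $t$. The first two inner disjuncts cover exactly the placements in which $z$ or $z'$ does not occur before $t$. The next two cover exactly the remaining placements with $z'\ne z+N$. So a $J$-correct word passes exactly when (T1) holds, $t$ exists, and the equation in (T2) holds for all $i$ with $i+N<t$. These conditions imply that $\kappa$ and $\kappa^*$ agree on $[0,t]$.

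If $\mathcal M$ accepts, Player 1 writes $\kappa^*$ and chooses $\alpha$ so that the branch accepts. The word then passes whether or not the ruler is correct. If $\mathcal M$ rejects, Player 2 writes the correct ruler and chooses $\beta$ so that $\kappa^*$ has no accepting state. The word then cannot pass.

The claims on lengths and propositions follow from Proposition 3. ∎

### Proof of Proposition 5

If $\pi\models_f\varphi$, then $\pi$ is good by (F1).

For the converse, let $\pi=\pi_0\cdots\pi_r$ and $\rho=\pi\,\pi_r^\omega$. We show, for every next-free $\psi$, that $(\rho,i)\models\psi$ implies $(\pi,\min(i,r))\models_f\psi$. Literals and Boolean connectives are immediate.

For $\psi\,\mathsf U\,\psi'$, let $i'\ge i$ be a witness in $\rho$. By induction, $\psi'$ holds in $\pi$ at $\min(i',r)$. Every position in $[\min(i,r),\min(i',r))$ lies in $[i,i')$ and below $r$, so by induction it satisfies $\psi$ in $\pi$.

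If $\pi$ is good, then $\rho\models\varphi$, and hence $\pi\models_f\varphi$. ∎

### Proof of Proposition 6

*The intruder's knowledge.* Let $\mathcal A_1$ accept the non-good words. Let $\mathcal A_2$ accept the words that are not minimal good, namely those that are non-good or have a good proper prefix. Both can be taken to be complete NFAs with $O(S)$ states. Write $Q_i$ and $\delta_i$ for their states and transitions.

A *node* is a pair $d=(B_1,B_2)$ of nonempty sets $B_i\subseteq X\times Q_i$ whose system states all have the same $H_I$-observation. The initial node $d_0$ pairs $x_0$ with the automaton states reached on $L(x_0)$. The successor under input $u$ and intruder observation $o$ is given by
$$B_i'=\{(x',q'):(x,q)\in B_i,\ x\xrightarrow{u}x',\ H_I(x')=o,\ q'\in\delta_i(q,L(x'))\},$$
provided these sets are nonempty. There are at most $D=2^{O(|X|S)}$ nodes, and each determines a controller observation $H_C(d)$. A node is *done* if $B_1$ contains no accepting automaton state. It is *exposed* if $B_2$ contains none.

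Fix a controller. An intruder observation sequence determines the controller's observations, hence the inputs, and hence a node. That node is done exactly when all feasible paths with this observation have good traces. It is exposed exactly when all of them have minimal good traces.

Definition 1 thus says that every feasible intruder observation has, for each $m\ge K$, a feasible $m$-step extension whose node is not exposed. It is enough to check $m=K$, since for larger $m$ one can first extend by $m-K$ arbitrary feasible steps.

*Profiles.* A *profile* $h$ assigns a vector $h(d)\in\{0,1\}^{K+1}$ to each node of a nonempty set of nodes with a common controller observation. We require that $h(d)[K]=0$, and that $h(d)[0]=1$ exactly when $d$ is exposed. Under common observation only singleton domains are needed. There are therefore at most $R$ profiles.

The *winning* profiles form the least set closed under two rules.

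- **(W1)** A profile $h$ is winning if all nodes in its domain are done and $h(d)[i]=0$ for all $d$ and all $i\ge1$.
- **(W2)** Let $u$ be active on the domain of $h$, and group the $u$-successors of this domain by their controller observation $o$. Suppose that each group is the domain of a winning profile $h_o$, and that
$$h(d)[i]=\min\{h_{H_C(d')}(d')[i-1]: d'\text{ is a }u\text{-successor of }d\}$$
for all $d$ in the domain and $1\le i\le K$. Then $h$ is winning.

We claim that a solution exists if and only if some winning profile has domain $\{d_0\}$.

A finite derivation of such a profile defines a controller. It plays the input used in (W2) and moves to the premise that matches its next observation. After reaching a leaf, it plays any active inputs. At every stage, the current domain is the set of nodes of the feasible intruder observations compatible with the controller's history. All nodes at a leaf are done, so the task is completed, and no later node is exposed. Induction from the leaves gives
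$$h(d)[i]=1\iff\text{all feasible $i$-step extensions lead to exposed nodes.}\tag{4}$$
Since $h(d)[K]=0$ throughout, the controller is $K$-step unpredictable.

Conversely, take a solution. By König's lemma, all feasible paths complete the task by some time $t$. To each feasible controller history ending at a time at most $t$, assign the set of compatible nodes and the vectors defined by (4). These vectors are well defined, because the controller's history and the current node determine all feasible extensions and their nodes. Unpredictability gives $h(d)[K]=0$. The profiles at time $t$ satisfy (W1), and the earlier ones follow by (W2). This proves the claim.

The least fixed point is reached in at most $R$ rounds. Each round examines at most $|U|R^{|X|+1}$ instances of (W2), which gives the time bound. Every winning profile has a derivation of height at most $R$, which bounds the mission time. ∎

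### Proof of Theorem 1

*Upper bounds.* For an scLTL formula, a deterministic automaton for the good prefixes, with $\exp_2(O(|\varphi|))$ states, can be constructed in doubly exponential time (Kupferman and Vardi, 2001). It also gives an automaton for the complement.

For a finite-trace LTL formula, and hence also for its negation, an NFA with $2^{O(|\varphi|)}$ states can be constructed in exponential time (De Giacomo and Vardi, 2013). By Proposition 5, these NFAs suffice for next-free tasks.

In Proposition 6, the number $D$ is therefore triply exponential in general and doubly exponential for next-free tasks. With $K$ in binary, $2^{K+1}$ is at most doubly exponential. The four upper bounds follow.

*Lower bounds.* Alternating space $\exp_J(n^{O(1)})$ equals $(J+1)$EXPTIME (Chandra et al., 1981). For $J\in\{1,2,3\}$, fix such a machine for a $(J+1)$EXPTIME-complete language, clocked so that all branches halt. Since $N_J\ge\exp_J(n)$, it fits in $N_J$ cells for some $n$ polynomial in the input length.

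Apply Propositions 4 and 2. The test $\theta_A$ gives $(j+1)$EXPTIME-hardness under common observation. The test $\theta_B$ gives $(j+2)$EXPTIME-hardness for an intruder at least as informed as the controller. The task (1) is next-free for $j=1$ and has exactly one $\bigcirc$ for $j=2$. In each case the system depends only on $K$, $j$, the machine and the choice of game. ∎

### Proof of Theorem 2

Fix a deterministic machine that, on input $1^k$, marks off $\exp_2(k)$ cells, counts through all binary strings of that length, and accepts. It takes at least $\exp_3(k)$ steps and uses $O(\exp_2(k))$ cells. It therefore fits in $N_2$ cells for $n=k+c$, where $c\ge2$ is a suitable constant. Let $\varphi_k$ be the task (1) for the test $\theta_A$ with $j=2$. Its length is $O(k)$.

Stopping after the first letter completes the task by time $K+3$, which proves (1). The machine accepts, so Propositions 4 and 2 prove (2).

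For (3), take any solution, and let the system produce the correct ruler and the correct computation. By Proposition 2, the controller stops only on a prefix that passes $\theta_A$. Such a prefix passes one of the four tests joined by $\sqcup$. It cannot pass any of the first three, since the correct infinite word would then pass it too. So the prefix contains an accepting position, and at least $\exp_3(k)$ steps elapse before the controller stops.

Suppose that the solution is finite-state. No pair of a system state and a memory state can repeat on this path before it stops. Otherwise the system could repeat that segment forever, and the task would never be completed. Hence the controller has at least $\exp_3(k)/|X|$ memory states.

The converse follows from Proposition 6 with $S=\exp_2(O(|\varphi|))$, which gives $R=\exp_3(O(|\varphi|))$ for a fixed system and fixed $K$. ∎
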